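\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\ucb}{r^{\mathrm{ucb}}}
\newcommand{\lcb}{\bc^{\mathrm{lcb}}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{A Short Proof for Contextual Bandits with Knapsacks \\ under Small Total-Cost Constraints}
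\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chzhen, Giraud, Li, and Stoltz (2023) proved that a dual strategy for contextual bandits with knapsacks, based on projected gradient descent with restarts, can meet total-cost constraints as small as $\sqrt{T}$ with a regret of order $(1+\|\blambda^\star\|)\sqrt{T}$, both up to logarithmic factors. Here $T$ is the horizon and $\blambda^\star$ is an optimal dual vector. We give a short proof of this theorem, for the same strategy with the same parameters. The proof has one lemma, and its tools are the Hoeffding--Azuma inequality and weak duality. The main idea is that a regime ending with a restart has earned more than its benchmark, so that only the last regime has to be paid for. The same lemma yields a regret of order $\sqrt{T}$, free of $\blambda^\star$, under soft constraints; this was left open for this strategy in the original article.
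\end{abstract}

\section{Setting, related work, and contributions}
\label{sec:intro}

In contextual bandits with knapsacks [CBwK], a learner responds to a stream of independent contexts by choosing actions, each of which brings a reward and $d$ costs. The costs may have either sign, and no action is assumed to be free. Box~A gives the protocol. Throughout, inequalities between vectors and the positive part $(\,\cdot\,)_+$ are componentwise, $\bone=(1,\ldots,1)$, the norm $\|\cdot\|$ is Euclidean, and $\tO$ hides logarithmic factors and the dependence on $d$.

\begin{tcolorbox}[title={Box A: The CBwK protocol}]
\textbf{Known:} context set $\cX$; finite action set $\cA$; horizon $T$; per-round budget $\bB\in[0,1]^d$.

\textbf{Unknown:} distribution $\nu$ on $\cX$; functions $r:\cX\times\cA\to[0,1]$ and $\bc:\cX\times\cA\to[-1,1]^d$. \medskip

\textbf{In round} $t=1,\ldots,T$, the learner
\begin{enumerate}
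\item sees a context $\bx_t\sim\nu$, independent of the history $\cF_{t-1}$, and chooses $a_t\in\cA$;
\item receives $r_t\in[0,1]$ and $\bc_t\in[-1,1]^d$, whose means given $(\cF_{t-1},\bx_t,a_t)$ are $r(\bx_t,a_t)$ and $\bc(\bx_t,a_t)$.
\end{enumerate}
\textbf{Objective:} a large total reward $\sum_{t\leq T} r_t$, subject to $\sum_{t\leq T}\bc_t\leq T\bB$.
\end{tcolorbox}

\paragraph{Overview of the literature.}
CBwK goes back to \citet{BLS14}. The dual strategies of \citet{AD16} and \citet{Han23} need total budgets $T\bB$ of order at least $T^{3/4}$. The main theorem of \citet[Theorem~1]{CGLS23} lowers this requirement to $\tO(\sqrt{T})$. Their strategy runs projected gradient descent on the dual variables, and restarts with a doubled step size whenever a test detects overspending. The stretches between restarts are called regimes.

\paragraph{Overview of the contributions.} \ \\
\textbf{1.} We reprove this theorem (Theorem~\ref{th:main} below), leaving the strategy, its thresholds, and its margin unchanged. The explicit regret bound is compared with the original one in Section~\ref{sec:disc}. \smallskip \\
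\textbf{2.} The proof rests on two observations, both contained in the proof of Lemma~\ref{lm:regime}. First, the restart test confines the dual iterates to a ball of known radius. Second, a regime that triggers the test has negative regret with respect to the budget it aims at. \smallskip \\
\textbf{3.} Under a mild condition on the thresholds, the gains of the earlier regimes even pay for the last one. This removes $\blambda^\star$ from the bound (Theorem~\ref{th:soft}).

\subsection{Detailed comparison with earlier work}

\paragraph{The original proof.}
\citet{CGLS23} follow the distance from the dual iterates to $\blambda^\star$. The noise is proportional to this distance, so they apply a Bernstein--Freedman inequality with random variance and then solve a quadratic recursion by induction. A second lemma substitutes the result into another Bernstein--Freedman bound to control the regret of each regime, and these bounds are added up. The number of regimes is controlled through a sensitivity lemma, which relies on strong duality in a function space. None of these steps appears below.

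We do keep the elementary parts of their proof: the one-step gradient inequality (we need it only at the origin), the use of optimistic estimates, the bound on overspending by the dual iterate, the summation of costs over regimes, and the bound on the price of the margin.

\paragraph{Later analyses concern other strategies.}
\citet{GL25} handle budgets of order $\sqrt{T}$ with another primal--dual strategy. Their regret bound involves the ratio of the optimal reward to a feasibility margin, in place of $\|\blambda^\star\|$. For soft constraints, $\tO(\sqrt{T})$ regret and violation without strict feasibility were obtained by \citet{GZL25}, by \citet{BY26} with a primal method, and by \citet{YLL26} in online convex optimization. \citet{SS26} give a compact analysis of soft constraints in expectation. Thus the novelty of Theorem~\ref{th:soft} lies not in its rate, but in the fact that the strategy of \citet{CGLS23} achieves it. We know of no earlier proof of Theorem~\ref{th:main} other than the original one.

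\paragraph{Borrowed ideas.}
That the profit of one epoch of gradient descent can finance the next, run with a doubled step size, is the principle of the Reward-Doubling algorithm of \citet{SM12} for unconstrained online learning. We find the same mechanism in a test that looks only at costs. Step~2 of our proof is the drift-plus-penalty computation (\citealp{Neely10}; see also \citealp{Zink03} and \citealp{SV24}). Restricting the multipliers to a bounded set is common in the design of CBwK strategies \citep{AD16,SZSF22}; here it is done only in the analysis. Localizing stochastic gradient iterates to a ball is also a standard device; see, e.g., \citet{CH22}.

\subsection{Outline}

Section~\ref{sec:setting} recalls the benchmark, the estimation assumption, and the strategy. Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:soft} treats soft constraints and lists some limitations.

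\section{Benchmark, estimation, and statement of the strategy}
\label{sec:setting}

A static policy $\pi$ maps each context, measurably, to a distribution over $\cA$. Write $r(\pi)$ and $\bc(\pi)$ for the expectations of $r(\bx,a)$ and $\bc(\bx,a)$ when $\bx\sim\nu$ and $a\sim\pi(\bx)$. A budget $\bD\in\mathbb{R}^d$ is \emph{feasible} if $\bc(\pi)\leq\bD$ for some $\pi$. The value of a feasible budget and the regret are
\[
\opt(\bD)=\sup\bigl\{r(\pi):\ \bc(\pi)\leq\bD\bigr\}
\qquad\mbox{and}\qquad
R_T=T\,\opt(\bB)-\sum_{t=1}^T r_t\,.
\]

\subsection{Estimation of the reward and cost functions}

\begin{assumption}[Assumption~2 of \citealp{CGLS23}]
\label{ass:est}
For each risk level $\eta\in(0,1)$, a procedure builds from the first $t$ observations estimates $\hat r_t$, $\hat\bc_t$ and a width $\varepsilon_t\geq 0$, all functions on $\cX\times\cA$, such that, however the actions are chosen:
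\begin{itemize}
\item with probability at least $1-\eta$, for all $0\leq t\leq T$, we have $|\hat r_t-r|\leq\varepsilon_t$ and $|\hat\bc_t-\bc|\leq\varepsilon_t\bone$ everywhere;
\item $\sum_{t\leq T}\varepsilon_{t-1}(\bx_t,a_t)\leq\beta_{T,\eta}$, where $\beta_{T,\eta}=O\bigl(\sqrt{T}\ln(T/\eta)\bigr)$.
\end{itemize}
\end{assumption}

Here $\beta_{T,\eta}$ is a known number, nonincreasing in $\eta$. Both properties are implicit in the original article, which computes the margin from $\beta$ before the first round and uses that the thresholds increase from one regime to the next.

Let $\ucb_t$ be $\hat r_t+\varepsilon_t$ clipped to $[0,1]$, and let $\lcb_t$ be $\hat\bc_t-\varepsilon_t\bone$ clipped to $[-1,1]^d$. On the event of Assumption~\ref{ass:est},
\begin{equation}
\label{eq:optimism}
r\leq\ucb_t\leq r+2\varepsilon_t
\qquad\mbox{and}\qquad
\bc-2\varepsilon_t\bone\leq\lcb_t\leq\bc\,.
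\end{equation}

\subsection{Projected gradient descent with restarts}

Box~B merges Boxes~B and~C of \citet{CGLS23}. Given $\delta\in(0,1)$, their parameters for regime $k\geq 0$ are
\begin{gather*}
\delta_k=\frac{\delta}{(k+2)^2}\,,\qquad
\gamma_k=\frac{2^k}{\sqrt{T}}\,,\qquad
M_k=4\sqrt{T}+20\sqrt{d}\,\Upsilon_k\,, \\
\mbox{where}\qquad
\Upsilon_k=\max\left\{\beta_{T,\delta_k/4},\ \ 2\sqrt{dT\ln\frac{4T^2}{\delta_k}},\ \ \sqrt{2T\ln\frac{8(d+1)T}{\delta_k}}\right\}.
\end{gather*}
With $L=\lceil\log_2 T\rceil$, their margin is $b_T=(1+L)\bigl(M_L+2\sqrt{d}\bigr)/T=\tO\bigl(1/\sqrt{T}\bigr)$.

\begin{tcolorbox}[title={Box B: The strategy of Chzhen, Giraud, Li, and Stoltz}]
\textbf{Inputs:} risk $\delta$; margin $b\geq 0$. Set $\bB'=\bB-b\bone$. \medskip

\textbf{In regime} $k=0,1,\ldots$, until $T$ rounds have been played in total: \\
start the estimation procedure afresh at risk level $\delta_k/4$, set $\blambda_0=\bzero$, and for the rounds $t=1,2,\ldots$ of the regime,
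\begin{enumerate}
\item play an action $a_t$ maximizing $\ucb_{t-1}(\bx_t,a)-\bigl\langle\lcb_{t-1}(\bx_t,a)-\bB',\,\blambda_{t-1}\bigr\rangle$;
\item set $\bv_t=\lcb_{t-1}(\bx_t,a_t)-\bB'$ and $\blambda_t=(\blambda_{t-1}+\gamma_k\bv_t)_+$, and update the estimates;
\item compute the overspending $C_t=\bigl\|\bigl(\sum_{s\leq t}(\bc_s-\bB')\bigr)_+\bigr\|$; if $C_t>M_k$, the regime \emph{breaks}, and the next round opens regime $k+1$.
\end{enumerate}
\end{tcolorbox}

\section{Short analysis of the dual strategy}
\label{sec:proof}

Throughout this section, Assumption~\ref{ass:est} holds and $\bB'$ is feasible. In particular $\bB'\in[-1,1]^d$, so that $\bv_t$ and $\bc_t-\bB'$ have norms at most $2\sqrt{d}$. Since regime $k$ stops as soon as $C_t>M_k$, each of its rounds satisfies
\begin{equation}
\label{eq:overshoot}
C_t\leq M_k+2\sqrt{d}\,.
\end{equation}
We use two standard tools.

\paragraph{Weak duality.}
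For $\blambda\geq\bzero$, define
\[
g(\bx,\blambda)=\max_{a\in\cA}\bigl\{r(\bx,a)-\langle\bc(\bx,a)-\bB',\blambda\rangle\bigr\}\,,
\qquad G(\blambda)=\E_{\bx\sim\nu}\bigl[g(\bx,\blambda)\bigr]\,,
\qquad V=\inf_{\blambda\geq\bzero}G(\blambda)\,.
\]
The function $G$ is Lipschitz. A maximum dominates any average, so $G(\blambda)\geq r(\pi)-\langle\bc(\pi)-\bB',\blambda\rangle$ for every policy $\pi$. Hence, for every feasible $\bD$ and every $\blambda\geq\bzero$,
\begin{equation}
\label{eq:weak}
0\leq\opt(\bD)\leq G(\blambda)+\langle\bD-\bB',\blambda\rangle\,.
\end{equation}
In particular, $V\geq\opt(\bB')\geq 0$.

\paragraph{The Hoeffding--Azuma inequality.}
Let $(X_t)$ be an adapted sequence and $n\leq T$ a stopping time. Suppose that on $\{t\leq n\}$, we have $\E[X_t\mid\cF_{t-1}]\leq 0$ and $X_t$ lies in an $\cF_{t-1}$--measurable interval of deterministic length $w$. Then, with probability at least $1-\eta$,
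\begin{equation}
\label{eq:azuma}
\sum_{t\leq n}X_t\leq w\sqrt{(T/2)\ln(1/\eta)}\,.
\end{equation}
This is Lemma~A.7 of \citet{CBL06}, applied to the variables $X_t\mathbf{1}_{\{t\leq n\}}$ after conditional centering.

\subsection{Analysis of a single regime}

The \emph{gain} $\Gamma_k$ of regime $k$ is the sum of $r_t-V$ over its rounds. We measure it in units of
\[
W_k=\gamma_k M_k\Upsilon_k/20\,.
\]
As $\delta_k\leq 1/4$, we have $\Upsilon_k\geq 2\sqrt{dT\ln 16}\geq 3\sqrt{dT}$, and thus $M_k\leq(64/3)\sqrt{d}\,\Upsilon_k$. It follows that
\begin{equation}
\label{eq:sizes}
\gamma_k\Upsilon_k\geq 3\cdot 2^k\,,\qquad W_k\geq 2^k\,,\qquad
44\,W_k\leq 47\sqrt{d}\;2^k\,\Upsilon_k^2\big/\sqrt{T}\,.
\end{equation}

\begin{lemma}
\label{lm:regime}
Fix $k\geq 0$. With probability at least $1-\delta_k$, if regime $k$ takes place, then:
\begin{itemize}
\item[(i)] its gain satisfies $\Gamma_k\geq-44\,W_k$;
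\item[(ii)] if it breaks, then $\Gamma_k\geq 100\,W_k$, and every minimizer $\blambda^\star$ of $G$ satisfies $\|\blambda^\star\|\geq 2^{k+1}$.
\end{itemize}
\end{lemma}

\paragraph{Idea.}
The restart test gives no deterministic control of $\blambda_t$: the test credits past savings, while the projection forgets them. The link goes through the rewards. A large $\blambda_t$ forces a gain quadratic in $\|\blambda_t\|$. No strategy can gain that much without overspending, and overspending triggers the test.

\begin{proof}
We condition on the history at the start of the regime, number its rounds from $1$, and drop the index $k$ from $\gamma$, $M$, $\Upsilon$, $W$. Set
\[
U=M/20\geq\sqrt{d}\,\Upsilon
\qquad\mbox{and}\qquad
\rho=44\,\gamma U\geq 132\,,
\qquad\mbox{so that}\qquad
\rho\Upsilon=44\,W\leq 44\,\gamma U^2\,.
\]
Among the minimizers of $G$ on the compact set $\{\blambda\geq\bzero:\|\blambda\|\leq\rho\}$, let $\bmu$ be one of smallest norm. Any global minimizer $\blambda^\star$, whether inside this set or outside, satisfies $\|\blambda^\star\|\geq\|\bmu\|$.

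Let $n$ be the first round at which $\|\blambda_n\|>\rho$ or the regime ends, and let
\[
S=\sum_{t\leq n}\bigl(r_t-G(\bmu)\bigr)\,.
\]

\noindent\textbf{Step 1: Concentration.}
For $t\leq n$, consider
\begin{align*}
X_t&=G(\bmu)-g(\bx_t,\blambda_{t-1})+r(\bx_t,a_t)-r_t\,, \\
Y_t&=r_t-\langle\bc_t-\bB',\bmu\rangle-G(\bmu)\,, \\
\bZ_t&=\bc_t-\bc(\bx_t,a_t)\,.
\end{align*}
Given $\cF_{t-1}$, the mean of $X_t$ is $G(\bmu)-G(\blambda_{t-1})$, which is nonpositive because $\|\blambda_{t-1}\|\leq\rho$. The mean of $Y_t$ is nonpositive by definition of $G$, and $\bZ_t$ is centered. Each of $X_t$ and $Y_t$ lies in an $\cF_{t-1}$--measurable interval of length $3+2\sqrt{d}\,\rho\leq 2.1\sqrt{d}\,\rho$.

We apply~\eqref{eq:azuma} to $X_t$ and to $Y_t$ with $\eta=\delta_k/4$, noting that $\sqrt{(T/2)\ln(4/\delta_k)}\leq\Upsilon/\sqrt{8d}$ and $2.1/\sqrt{8}\leq 3/4$. We also apply it to each coordinate of $\bZ_t$ with $\eta=\delta_k/(4d)$. For $\bZ_t$ we add $(\bx_t,a_t)$ to the conditioning, so that $w=2$. Together with Assumption~\ref{ass:est}, this gives an event of probability at least $1-\delta_k$ on which~\eqref{eq:optimism} holds and
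\[
\sum_{t\leq n}X_t\leq\tfrac34\,\rho\Upsilon\,,\qquad
\sum_{t\leq n}Y_t\leq\tfrac34\,\rho\Upsilon\,,\qquad
\sum_{t\leq n}\bZ_t\leq\Upsilon\bone\,,\qquad
\sum_{t\leq n}e_t\leq\Upsilon\,,
\]
where $e_t=\varepsilon_{t-1}(\bx_t,a_t)$. The rest of the proof is deterministic and takes place on this event. \medskip

\noindent\textbf{Step 2: Relating the iterate, the gain, and the overspending.}
By~\eqref{eq:optimism} and the choice of $a_t$,
\[
g(\bx_t,\blambda_{t-1})
\leq\ucb_{t-1}(\bx_t,a_t)-\langle\bv_t,\blambda_{t-1}\rangle
\leq r(\bx_t,a_t)+2e_t-\langle\bv_t,\blambda_{t-1}\rangle\,.
\]
Expanding $\|\blambda_t\|^2\leq\|\blambda_{t-1}+\gamma\bv_t\|^2$ therefore gives
\[
\frac{\|\blambda_t\|^2-\|\blambda_{t-1}\|^2}{2\gamma}
\leq\langle\bv_t,\blambda_{t-1}\rangle+2d\gamma
\leq r_t-G(\bmu)+X_t+2e_t+2d\gamma\,.
\]
We sum over $t\leq n$ and use $2\Upsilon+2d\gamma T\leq 2\gamma\Upsilon^2\leq\rho\Upsilon/4$. This proves the left inequality in
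\begin{equation}
\label{eq:key}
\frac{\|\blambda_n\|^2}{2\gamma}-\rho\Upsilon\ \leq\ S\ \leq\ \|\bmu\|\,C_n+\rho\Upsilon\,.
\end{equation}
The right inequality follows from $S=\sum_{t\leq n}Y_t+\bigl\langle\sum_{t\leq n}(\bc_t-\bB'),\bmu\bigr\rangle$ and $\bmu\geq\bzero$.

Finally, $\bc_t-\bB'\leq\bv_t+2e_t\bone+\bZ_t$ by~\eqref{eq:optimism}, and $\gamma\bv_t\leq\blambda_t-\blambda_{t-1}$ by the update rule. Summing, we get $\sum_{t\leq n}(\bc_t-\bB')\leq\blambda_n/\gamma+3\Upsilon\bone$, and hence
\begin{equation}
\label{eq:cost}
C_n\leq\|\blambda_n\|/\gamma+3U\,.
\end{equation}

\noindent\textbf{Step 3: Conclusion.}
If $\|\blambda_n\|>\rho$, then~\eqref{eq:key} and $\|\bmu\|\leq\rho$ give
\[
C_n>\frac{\rho}{2\gamma}-2\Upsilon\geq 22U-2U=M\,,
\]
so the regime breaks at round $n$. Thus $n$ is the last round of the regime in all cases. As $G(\bmu)\geq V$, we obtain $\Gamma_k\geq S\geq-\rho\Upsilon=-44\,W$, which is~(i).

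If the regime breaks, then $C_n>20U$. By~\eqref{eq:cost}, $\|\blambda_n\|>17\gamma U$, so $\|\blambda_n\|^2/(2\gamma)>144\,\gamma U^2$. Now~\eqref{eq:key} yields
\[
\Gamma_k\geq S\geq 100\,\gamma U^2\geq 100\,W
\qquad\mbox{and}\qquad
\|\bmu\|\,C_n\geq 56\,\gamma U^2\,.
\]
Since $C_n\leq 21U$ by~\eqref{eq:overshoot}, we conclude that $\|\blambda^\star\|\geq\|\bmu\|\geq\gamma U\geq 2^{k+1}$. This is~(ii).
\end{proof}

\subsection{Analysis of the whole strategy}

Take $b=b_T$, and suppose that $\bB-2b_T\bone$ is feasible. With this budget as $\bD$, inequality~\eqref{eq:weak} gives $G(\blambda)\geq b_T\|\blambda\|_1$, so $G$ attains its infimum. Let $\blambda^\star$ be any minimizer. This is exactly how \citet{CGLS23} define their vector $\blambda^\star_{\bB-b_T\bone}$.

\begin{theorem}
\label{th:main}
Let $\delta\in(0,1)$. Suppose that Assumption~\ref{ass:est} holds and that $\bB-2b_T\bone$ is feasible. With probability at least $1-\delta$, the strategy of Box~B with margin $b_T$ satisfies $\sum_{t\leq T}\bc_t\leq T\bB$ and
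\begin{equation}
\label{eq:main}
R_T\leq Tb_T\,\|\blambda^\star\|_1+47\sqrt{d}\,\max\bigl\{1,\|\blambda^\star\|\bigr\}\,\frac{\Upsilon_L^2}{\sqrt{T}}
=\tO\Bigl(\bigl(1+\|\blambda^\star\|\bigr)\sqrt{T}\Bigr)\,.
\end{equation}
\end{theorem}

\begin{proof}
Since $\sum_k\delta_k\leq\delta$, the conclusions of Lemma~\ref{lm:regime} hold for all regimes with probability at least $1-\delta$. Let $K$ be the index of the last regime; all earlier regimes broke.

If $K\geq 1$, then $V\geq 0$, part~(ii), and~\eqref{eq:sizes} give $T\geq\Gamma_{K-1}\geq 100\,W_{K-1}\geq 2^K$. Hence $K\leq L$ in all cases, and by~\eqref{eq:overshoot},
\begin{equation}
\label{eq:total}
\sum_{t\leq T}(\bc_t-\bB')\leq\sum_{k\leq K}\bigl(M_k+2\sqrt{d}\bigr)\bone\leq Tb_T\bone\,.
\end{equation}
As $\bB'=\bB-b_T\bone$, this is the cost constraint.

The regimes $k<K$ have positive gains, so $\sum_{t\leq T}r_t\geq TV-44\,W_K$ by part~(i). Also, $\opt(\bB)\leq V+b_T\|\blambda^\star\|_1$ by~\eqref{eq:weak}. Therefore
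\[
R_T\leq Tb_T\|\blambda^\star\|_1+44\,W_K\,.
\]
Part~(ii) gives $2^K\leq\max\{1,\|\blambda^\star\|\}$, and we conclude by~\eqref{eq:sizes} and $\Upsilon_K\leq\Upsilon_L$.
\end{proof}

\subsection{Comparison with the original statement}
\label{sec:disc}

The original theorem also assumes $\bB\geq 2b_T\bone$, which we did not use. Its explicit regret bound \citep[Appendix~C]{CGLS23} is, in our notation,
\[
\|\blambda^\star\|\left(\sqrt{d}\,Tb_T+144\sqrt{d}\,\frac{\Upsilon_L^2}{\sqrt{T}}+6L\Upsilon_L\right)+8L\ln\frac{4T^2}{\delta_L}\,.
\]
As $\|\blambda^\star\|_1\leq\sqrt{d}\,\|\blambda^\star\|$, the bound~\eqref{eq:main} is smaller whenever $\|\blambda^\star\|\geq 1$.

For smaller $\blambda^\star$, the leading factor in this display should be read as $\max\{1,\|\blambda^\star\|\}$, in line with the factor $1+\|\blambda^\star\|$ in the original theorem. Indeed, with a single action, zero costs, and Bernoulli$(1/2)$ rewards, we have $\blambda^\star=\bzero$ while $R_T$ fluctuates at the scale $\sqrt{T}$. With this reading, \eqref{eq:main} is smaller for all $\blambda^\star$.

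\section{Soft constraints, and limitations}
\label{sec:soft}

The regret bound above discards the gains of the regimes that broke. Keeping them gives more.

\begin{theorem}
\label{th:soft}
Let $\delta\in(0,1)$ and $b\geq 0$. Suppose that Assumption~\ref{ass:est} holds, that $\bB-b\bone$ is feasible, and that $\Upsilon_{k+1}\leq\frac54\Upsilon_k$ for all $k$. With probability at least $1-\delta$, the strategy of Box~B with margin $b$ satisfies
\[
\sum_{t\leq T}\bc_t\leq T\bB+T(b_T-b)\bone
\qquad\mbox{and}\qquad
R_T\leq T\bigl(\opt(\bB)-\opt(\bB-b\bone)\bigr)+47\sqrt{d}\,\frac{\Upsilon_0^2}{\sqrt{T}}\,.
\]
\end{theorem}

The growth condition holds when $T\geq 2$ and $\beta_{T,\eta}$ is a constant multiple of $\sqrt{T}\ln(T/\eta)$, a choice that Assumption~\ref{ass:est} allows. Indeed, each logarithm in $\Upsilon_k$ is then at least $\ln 32$, and it increases by at most $\ln(9/4)\leq\frac14\ln 32$ from $k$ to $k+1$.

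\begin{proof}
We work on the same event as for Theorem~\ref{th:main}. The proof of~\eqref{eq:total} used only the feasibility of $\bB'$, and it gives the cost bound. The growth condition implies $44\,W_{k+1}\leq 88\,(5/4)^2\,W_k\leq 144\,W_k$. By Lemma~\ref{lm:regime}, we thus have $\Gamma_k\geq 44\,(W_{k+1}-W_k)$ for $k<K$, and $\Gamma_K\geq-44\,W_K$. The sum telescopes:
\[
\sum_{t\leq T}r_t-TV=\sum_{k\leq K}\Gamma_k\geq-44\,W_0\,.
\]
We conclude by $V\geq\opt(\bB-b\bone)$ and~\eqref{eq:sizes}.
\end{proof}

\paragraph{Two choices of the margin.}
With $b=0$, the regret and the excess costs are both $\tO(\sqrt{T})$ as soon as $\bB$ is feasible. This is the guarantee that \citet[Section~4, Limitation~3]{CGLS23} left open for their dual strategy. With $b=b_T$, the hard constraints are met, and the regret is at most $T\bigl(\opt(\bB)-\opt(\bB-b_T\bone)\bigr)+\tO(\sqrt{T})$.

\paragraph{Limitation 1: No lower bound.}
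The last expression has the form that the same authors propose as a problem-dependent lower bound. Their argument for it is a proof scheme, which we do not complete, so we make no claim of optimality.

\paragraph{Limitation 2: Conservative parameters.}
We kept the original thresholds $M_k$ and margin $b_T$ in order to prove the original theorem. Their numerical constants are large, and the bounds are informative only for long horizons.

\end{document}
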